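\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wv}{\mathcal{W}_{\mathrm v}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\hx}{\hat x}
\newcommand{\hu}{\hat u}

\title{\LARGE \bf Robust Learning Model Predictive Control:\\ A Short Analysis by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
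\maketitle

\begin{abstract}
Rosolia, Zhang and Borrelli introduced a robust Learning Model Predictive Controller (LMPC) for linear systems with polytopic additive disturbances. They stated three guarantees for it: recursive feasibility, input-to-state stability (ISS) with respect to a target polytope, and a bound on the undisturbed closed-loop cost. This paper gives a short, self-contained proof of all three. The effect of a disturbance is bounded by mixing two shifted plans, so the predicted policies need no regularity, and the ISS estimate then follows by summation. We work under conditions that the original proof uses without listing them. The linear feedback on the target is admissible, has zero cost, and is selected there. The convex stage cost dominates a $\Kinf$ function of the distance to the target. For ISS only, the optimal cost is continuous at the target. We prove this continuity when each constraint set is a polytope or contains the corresponding target set in its interior. Counterexamples show that the two cost conditions and the continuity condition cannot be omitted.
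\end{abstract}

\section{Introduction}
When a control task is repeated, past executions can supply the terminal set and the terminal cost of a Model Predictive Controller (MPC). This is the principle of Learning MPC~\cite{RB}. Rosolia, Zhang and Borrelli~\cite{RZB} extended it to linear systems with additive disturbances. Their controller predicts with affine disturbance feedback up to a switching time and with stored inputs afterwards, and it optimizes over the switching time. Their main result, Theorems~1--3 of~\cite{RZB}, consists of recursive feasibility, Input-to-State Stability (ISS), and a performance bound.

The hard part is ISS. For affine disturbance feedback alone, it follows from Lipschitz continuity of the optimal cost~\cite{GKM}. After minimization over the switching time, that cost is no longer known to be continuous or convex. The proof in~\cite{RZB} therefore treats the cost of the shifted policy as a Lipschitz function of the state, asserts that the optimal cost is continuous at the target, and adapts a Lyapunov characterization of ISS~\cite{GrK}. A similar route is taken for an adaptive-horizon controller in~\cite{BRSB}. A later robust adaptive LMPC~\cite{PKB} comes with feasibility and average-cost guarantees, and leaves a formal stability proof aside. We know of no other proof for the controller of~\cite{RZB}.

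Convexity has been used in place of Lipschitz continuity before. The closest work is that of Goulart and Kerrigan~\cite{Gthesis,GoK}, who derive ISS from a convex optimal cost. Convex combinations of predicted branches give recursive feasibility in scenario-based MPC~\cite{SM,SLPE}, and the shifting argument is classical~\cite{MRRS}. We borrow all of these ideas.

In this paper we apply convexity to plans with a \emph{common} switching time. The switching time of a shifted plan does not depend on the disturbance. Hence, if $w=\theta v$ with $v$ an admissible disturbance, the plans shifted along $0$ and along $v$ can be mixed with weights $1-\theta$ and $\theta$. The mixture is feasible after the disturbance $w$, and its extra cost is at most a constant times $\theta$. Mixing with the zero-cost plan on the target bounds the optimal cost in the same way. One elementary lemma on polytopes controls $\theta$ in both cases.

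Compared with~\cite{RZB}, we need no Lipschitz estimate for policies or costs and no ISS-Lyapunov theorem, and we verify the properties of the stored data in a single convexity argument. We use no result of~\cite{RZB}. The controller, its domain and the conclusions are unchanged. The hypotheses require care, however: \emph{under the printed assumptions alone, Theorems~2 and~3 of~\cite{RZB} are false}. We prove them under conditions that the original proof also uses, which are listed in Remark~\ref{rem:hyp}. One of these, continuity at the target, we establish for polytopic constraints and for targets interior to the constraints.

Section~\ref{sec:back} contains the definitions and the lemma, and Section~\ref{sec:prob} the assumptions. Sections~\ref{sec:pre} and~\ref{sec:lmpc} describe the stored data and the controller. The three theorems are proved in Section~\ref{sec:prop}, and the counterexamples are in Section~\ref{sec:ex}. The propositions are proved in the Appendix.

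\section{Technical Background}\label{sec:back}
We write $|x|_S$ for the Euclidean distance from $x$ to a set $S$, and we use the usual classes $\mathcal K$, $\Kinf$ and $\mathcal{KL}$. A polytope is the convex hull of a finite set or, equivalently, a bounded set given by finitely many linear inequalities. Linear images of polyhedra are polyhedra~\cite[\S19]{Rock}.

\begin{definition}[ISS with respect to a set]
A closed-loop system with disturbances in $\W$ is ISS on $\C$ with respect to $\Oc$ if $x_t\in\Oc$ implies $x_{t+1}\in\Oc$, and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
\[
|x_t|_\Oc\le\beta(|x_0|_\Oc,t)+\gamma\big(\max_{k<t}\|w_k\|\big)
\]
for all $x_0\in\C$, all $t\ge1$ and all disturbances $w_k\in\W$.
\end{definition}

The following standard fact is a relative of Hoffman's error bound~\cite{Hoff}.

\begin{lemma}\label{lem}
Let $S\subseteq P$ be nonempty polytopes. There is $c>0$ such that every $x\in P$ can be written as $(1-\theta)s+\theta y$ with $s\in S$, $y\in P$ and $0\le\theta\le\min\{1,c|x|_S\}$.
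\end{lemma}
\begin{IEEEproof}
The pairs $((1-\theta)s+\theta y,\theta)$ with $\theta\in[0,1]$ form the polytope $E=\Conv((S\times\{0\})\cup(P\times\{1\}))$. Solving its defining inequalities for $\theta$ shows that, for $x\in P$, the least $\theta$ with $(x,\theta)\in E$ is a maximum of finitely many affine functions of $x$. This function is Lipschitz and vanishes on $S$.
\end{IEEEproof}

\section{Problem Formulation}\label{sec:prob}
The system and its constraints are
\begin{equation}\label{eq:sys}
\begin{gathered}
x_{t+1}=Ax_t+Bu_t+w_t,\\
x_t\in\X\subset\R^n,\quad u_t\in\U\subset\R^d,\quad w_t\in\W .
\end{gathered}
\end{equation}
The task is to approach a target $\Oc$ at a small total stage cost $h$. It is executed in iterations $j=1,2,\dots$, and iteration $j$ ends at a time $T^j$ chosen by the designer.

\begin{assumption}\label{a1}
The sets $\X$ and $\U$ are compact and convex. The set $\W$ is a polytope containing the origin, with vertex set $\Wv$.
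\end{assumption}

\begin{assumption}\label{a2}
The target $\Oc\subseteq\X$ is a nonempty polytope, and a gain $K$ satisfies $K\Oc\subseteq\U$ and $(A+BK)\Oc+\W\subseteq\Oc$.
\end{assumption}

\begin{assumption}\label{a3}
The function $h:\R^n\times\R^d\to\R$ is convex, and
\begin{enumerate}
\item[(i)] $h(x,u)\ge\alpha(|x|_\Oc)$ for all $x,u$ and some $\alpha\in\Kinf$;
\item[(ii)] $h(x,Kx)=0$ for all $x\in\Oc$.
\end{enumerate}
\end{assumption}

The last assumption serves only as a sufficient condition for continuity of the optimal cost at $\Oc$.

\begin{assumption}\label{a4}
The set $\X$ is a polytope or contains $\Oc$ in its interior. The set $\U$ is a polytope or contains $K\Oc$ in its interior.
\end{assumption}

\begin{remark}\label{rem:hyp}
Assumption~3 of~\cite{RZB} bounds only $h(x,0)$ and $h(0,u)$. It implies our Assumption~\ref{a3} when $h(x,u)=h(x,0)+h(0,u)$, but not in general. The proof of Proposition~5 of~\cite{RZB} uses $h(x,u)\ge h(x,0)$, which gives~(i). The proof of Theorem~2 there uses that the policy $u=Kx$ is feasible on $\Oc$, has zero cost, and is the one selected. It also asserts, without argument, that the optimal cost is continuous at $\Oc$. The stochastic assumptions of~\cite{RZB} on $w_t$ are not needed.
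\end{remark}

\section{LMPC Preliminaries}\label{sec:pre}
We now recall the construction of~\cite{RZB} in a notation suited to convex combinations. Fix a horizon $N\ge1$.

\begin{definition}[Plan]
A plan $p$ is a list of functions $\hx_0,\dots,\hx_N$, $\hu_0,\dots,\hu_{N-1}$ of $\omega=(\omega_0,\dots,\omega_{N-1})\in\W^N$ such that $\hx_k$ and $\hu_k$ depend only on $\omega_0,\dots,\omega_{k-1}$ and
\[
\hx_{k+1}=A\hx_k+B\hu_k+\omega_k .
\]
The plan \emph{starts} at the constant $\hx_0$.
\end{definition}

A pointwise convex combination of plans is again a plan.

\subsection{Robust Safe Set and $Q$-Function}
The data after iteration $j$ are a finite set $\D^j$ of triples $(x,u,q)$, each made of a state, an input and a cost-to-go. Define
\begin{align*}
\Z^j&=\{(x,u):(x,u,q)\in\Conv\D^j\text{ for some }q\},\\
\CS^j&=\{x:(x,u)\in\Z^j\text{ for some }u\},\\
Q^j(x)&=\min\{q:(x,u,q)\in\Conv\D^j\text{ for some }u\}.
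\end{align*}
The sets $\Z^j$ and $\CS^j$ are polytopes. The function $Q^j$ is convex and piecewise affine on $\CS^j$, and we set it to $+\infty$ elsewhere.

Initially, $\D^0=\{(o,Ko,0):o\text{ a vertex of }\Oc\}$. At each time $t\le T^j$ of iteration $j$, the controller returns a plan that satisfies, for all $\omega$,
\begin{equation}\label{eq:adm}
(\hx_k,\hu_k)\in\X\times\U\quad(k<N),\qquad \hx_N\in\CS^{j-1}.
\end{equation}
Costs are attached to this plan backwards along vertex sequences. Put $q_N(\sigma)=Q^{j-1}(\hx_N(\sigma))$ for $\sigma\in\Wv^N$. For $k<N$ and $\sigma\in\Wv^k$, put
\begin{equation}\label{eq:q}
q_k(\sigma)=h(\hx_k(\sigma),\hu_k(\sigma))+\min_\lambda\sum_{\tau}\lambda_\tau\, q_{k+1}(\tau).
\end{equation}
The minimum is over convex weights $\lambda$ on $\Wv^{k+1}$ with $\sum_\tau\lambda_\tau\hx_{k+1}(\tau)=A\hx_k(\sigma)+B\hu_k(\sigma)$. Such weights exist because $0\in\W$.

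The set $\D^j$ is $\D^{j-1}$ together with the triples $(\hx_k(\sigma),\hu_k(\sigma),q_k(\sigma))$, $k<N$, $\sigma\in\Wv^k$, from all these plans. Its elements are the columns of the arrays $\mathbf X^j$, $\mathbf U^j$, $\mathbf J^j$ of~\cite{RZB}. Since $h\ge0$ and the data accumulate,
\begin{equation}\label{eq:mono}
\Z^{j-1}\subseteq\Z^j,\quad \CS^{j-1}\subseteq\CS^j,\quad 0\le Q^j\le Q^{j-1}.
\end{equation}
In particular, $Q^j=0$ on $\Oc$.

\subsection{Safe Policy}
For $x\in\CS^j$, let $\kappa^j(x)$ be any input such that $(x,\kappa^j(x),Q^j(x))\in\Conv\D^j$.

\begin{proposition}\label{p1}
Let Assumptions~\ref{a1}--\ref{a3} hold. Every triple $(x,u,q)\in\Conv\D^j$ satisfies
\begin{enumerate}
\item[(a)] $(x,u)\in\X\times\U$;
\item[(b)] $Ax+Bu+\W\subseteq\CS^j$;
\item[(c)] $h(x,u)+Q^j(Ax+Bu)\le q$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

In particular, for $x\in\CS^j$,
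\begin{equation}\label{eq:clf}
h(x,\kappa^j(x))+Q^j(Ax+B\kappa^j(x))\le Q^j(x).
\end{equation}

\section{Learning Model Predictive Control}\label{sec:lmpc}
Fix an iteration $j\ge1$. From now on, $\Z$, $\CS$, $Q$ and $\kappa$ without a superscript are those of iteration $j-1$.

\subsection{Policy Synthesis}
For a switching time $m\in\{0,\dots,N\}$, let $\Pl_m$ be the set of plans that satisfy~\eqref{eq:adm} and
\begin{equation}\label{eq:type}
\begin{aligned}
&\hu_k\text{ is affine in }\omega &&\text{for }k<m,\\
&(\hx_k,\hu_k)\in\Z\text{ for all }\omega &&\text{for }m\le k<N.
\end{aligned}
\end{equation}
The cost of a plan is evaluated at $\omega=0$:
\[
J(p)=\sum_{k=0}^{N-1}h(\hx_k(0),\hu_k(0))+Q(\hx_N(0)).
\]
Each $\Pl_m$ is convex, $J$ is convex, and on every $\Pl_m$
\begin{equation}\label{eq:M}
0\le J\le M:=N\max_{\X\times\U}h+\max_{\CS}Q .
\end{equation}

Let $\C^j$ be the set of states at which some plan in $\Pl_0\cup\dots\cup\Pl_N$ starts. For $x\in\C^j$, let $V(x)$ be the least cost of such a plan starting at $x$. The LMPC returns a minimizing plan and applies its first input $\hu_0$.

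For $o\in\Oc$, let $p_o$ be the plan that starts at $o$ and uses $\hu_k=K\hx_k$. It is affine in $\omega$, and its pairs $(\hx_k,\hu_k)$ stay in $\Z^0$, the graph of $K$ over $\Oc$. Hence $p_o\in\Pl_m$ for every $m$, and $J(p_o)=0$. Thus $p_o$ is optimal and, as in~\cite{RZB}, the controller returns it at $o$. At all other states the choice among minimizers is arbitrary.

\subsection{Relation to the Original Formulation}
Minimizing $J$ over $\Pl_m$ is Problem~(26) of~\cite{RZB} with $N_t^j=m$. There, the inputs for $k\ge m$ are written as functions of the predicted state, whereas we let them depend on past disturbances. This makes no difference. Given $p\in\Pl_m$, at each step $k\ge m$ keep the input $\hu_k(0)$ at the state $\hx_k(0)$, and use $\kappa$ at every other state. By Proposition~\ref{p1}, the result is a plan in $\Pl_m$ with the same cost and the same first input, and it is a state feedback from step $m$ on.

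So only the affine inputs and the pairs $(\hx_k(0),\hu_k(0))$, $k\ge m$, matter. They range over a compact subset of a finite-dimensional space, on which $J$ is continuous. The minimum defining $V$ is therefore attained.

\section{Properties}\label{sec:prop}
Throughout, $x_t$ and $u_t$ denote the state and input of system~\eqref{eq:sys} under the LMPC at iteration $j$.

\subsection{Recursive Feasibility}
\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold and $x_0\in\C^j$. Then $x_t\in\C^j$ and $(x_t,u_t)\in\X\times\U$ for all $t\ge0$ and all disturbances in $\W$.
\end{theorem}
\begin{IEEEproof}
Let $p\in\Pl_m$ be the plan returned at $x\in\C^j$, and let $u=\hu_0$. Then $(x,u)\in\X\times\U$ by~\eqref{eq:adm}. Extend $p$ by one step with $\hu_N=\kappa(\hx_N)$. The new pair lies in $\Z$, so Proposition~\ref{p1} shows that it satisfies the constraints and leads into $\CS$.

For $w\in\W$, fix $\omega_0=w$, delete step $0$, and lower all indices by one. This gives a plan $p^w$ starting at $Ax+Bu+w$. Affine inputs remain affine, so
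\begin{equation}\label{eq:shift}
p^w\in\Pl_{\max\{m-1,0\}}\quad\text{for every }w\in\W .
\end{equation}
Hence $Ax+Bu+w\in\C^j$, and the claim follows by induction.
\end{IEEEproof}

\subsection{Input to State Stability}
All the plans in~\eqref{eq:shift} lie in one convex set. Mixing two of them gives the main estimate.

\begin{proposition}\label{p2}
Let Assumptions~\ref{a1}--\ref{a3} hold. There is $L>0$ such that, for every $x\in\C^j$ with applied input $u$ and every $w\in\W$,
\begin{equation}\label{eq:descent}
V(Ax+Bu+w)\le V(x)-h(x,u)+L\|w\| .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

Mixing with the plans $p_o$ gives continuity at the target.

\begin{proposition}\label{p3}
Let Assumptions~\ref{a1}--\ref{a4} hold. There is $c>0$ such that $V(x)\le c|x|_\Oc$ on $\C^j$.
\end{proposition}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\begin{theorem}\label{t2}
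Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that Assumption~\ref{a4} holds or, more generally, that $V(x)\to0$ as $|x|_\Oc\to0$ in $\C^j$. Then the closed-loop system is ISS on $\C^j$ with respect to $\Oc$.
\end{theorem}
\begin{IEEEproof}
On $\Oc$ the controller applies $u=Kx$, so $\Oc$ is robustly invariant. Next, $V(x)\le\bar\alpha(|x|_\Oc)$ on $\C^j$ for some $\bar\alpha\in\Kinf$. Under Assumption~\ref{a4}, take $\bar\alpha(s)=cs$. In the general case, take $\bar\alpha(s)=s+\int_1^2\rho(s\tau)\,d\tau$, where $\rho(s)=\sup\{V(x):x\in\C^j,\ |x|_\Oc\le s\}$ is bounded, nondecreasing and tends to $0$ at $0$.

Write $d_k=|x_k|_\Oc$ and $V_k=V(x_k)$. Fix $t\ge1$, and put
\[
\delta=L\max_{k<t}\|w_k\|,\qquad r=\delta+\bar\alpha(d_0)/t .
\]
By Assumption~\ref{a3}(i) and~\eqref{eq:descent},
\begin{gather*}
\alpha(d_k)\le V_k\le\bar\alpha(d_k)\quad(k\le t),\\
V_{k+1}\le V_k-\alpha(d_k)+\delta\quad(k<t).
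\end{gather*}
If $\alpha(d_k)>r$ for all $k<t$, summation gives $V_t<V_0-\bar\alpha(d_0)\le0$, which is impossible. So there is a last $i<t$ with $\alpha(d_i)\le r$. For $i<k<t$ we have $\alpha(d_k)>\delta$ and thus $V_{k+1}\le V_k$. Therefore
\[
\alpha(d_t)\le V_t\le V_{i+1}\le V_i+\delta\le\bar\alpha(\alpha^{-1}(r))+r .
\]
That is, $d_t\le\varphi(r)$ for the $\Kinf$ function $\varphi=\alpha^{-1}\circ(\bar\alpha\circ\alpha^{-1}+\mathrm{id})$. Since $\varphi(a+b)\le\varphi(2a)+\varphi(2b)$ and $1/t\le2/(t+1)$, the ISS estimate holds with
\[
\beta(s,t)=\varphi\Big(\frac{4\bar\alpha(s)}{t+1}\Big),\qquad\gamma(s)=\varphi(2Ls).
\]
\end{IEEEproof}

The summation above is a direct form of the usual sublevel-set argument for ISS; compare~\cite{JW}.

\begin{remark}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold with $\alpha(s)=as$, as in the numerical example of~\cite{RZB}, and take $c>a$. Then $V_{t+1}\le(1-a/c)V_t+L\|w_t\|$, so the decay is exponential and the gain is linear:
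\[
|x_t|_\Oc\le\frac ca\Big(1-\frac ac\Big)^{t}|x_0|_\Oc+\frac{cL}{a^2}\max_{k<t}\|w_k\| .
\]
\end{remark}

\subsection{Performance Bound}
\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a3} hold and $x_0\in\CS^{j-1}$. Then $x_0\in\C^j$, and for every $T\ge0$
\[
\sum_{t=0}^{T}h(x_t,u_t)\le Q^{j-1}(x_0)+L\sum_{t=0}^{T}\|w_t\| .
\]
In particular, the iteration cost of the undisturbed system is at most $Q^{j-1}(x_0)$.
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{p1}, the plan that starts at $x_0$ and uses $\hu_k=\kappa(\hx_k)$ lies in $\Pl_0$. Summing~\eqref{eq:clf} along $\omega=0$ bounds its cost by $Q(x_0)$. Hence $x_0\in\C^j$ and $V(x_0)\le Q(x_0)$. Now sum~\eqref{eq:descent} over $t$ and use $V\ge0$.
\end{IEEEproof}

The other design objectives of~\cite{RZB} follow at once. By~\eqref{eq:mono}, $Q^j\le Q^{j-1}$ and $\C^j\subseteq\C^{j+1}$. Without disturbances, \eqref{eq:descent} gives $\sum_t\alpha(|x_t|_\Oc)\le V(x_0)$, so $|x_t|_\Oc\to0$ for every $x_0\in\C^j$.

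\section{Counterexamples}\label{sec:ex}
Each example below satisfies the printed Assumptions~1--3 of~\cite{RZB}, and violates exactly one of our Assumptions~\ref{a3}(i), \ref{a3}(ii) and~\ref{a4}. We take $j=1$, so that $\CS=\Oc$ and $Q=0$ on $\Oc$.

\subsection{ISS Without Assumption~\ref{a3}(i)}
Let $A=K=0$, $B=1$, $\Oc=\W=\{0\}$, $\X=\U=[-1,1]$, $N=2$ and $h(x,u)=|x-u|$. The terminal constraint forces $\hu_1=0$, so a plan starting at $x$ costs $|x-\hu_0|+|\hu_0|\ge|x|$. The choice $\hu_0=x$ is optimal and leaves the state at $x$ forever.

\subsection{Performance Without Assumption~\ref{a3}(ii)}
Let $A=B=1$, $K=-1$, $\Oc=\W=[-1,1]$, $\X=\U=[-2,2]$, $N=1$ and $h(x,u)=\max\{|x|+|u|-1,0\}$. At $x_0=1$ the terminal constraint forces $u_0=-1$. Then $h(x_0,u_0)=1>0=Q^0(x_0)$.

\subsection{ISS Without Assumption~\ref{a4}}
This example is built on the classical discontinuous convex function $c_2^2/c_1$; see~\cite[\S10]{Rock}. Let $A=\mathrm{diag}(1,1,0)$, $B=I$, $K=-A$ and $N=2$. Take $\Oc=\W=[-\frac12,\frac12]^3$, $\X=[-2,2]^3$, $h(x,u)=|x|_\Oc+|u|_{K\Oc}$ and $\U=K\Oc+\Gamma$, where
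\[
\Gamma=\{c\in\R^3:c_2^2\le c_1c_3,\ \ 0\le c_1,c_3\le1\}
\]
is compact and convex. For $0<\eta\le1$, let $x_0=(\frac12-\eta^2,-\frac12-\eta,0)$, so that $|x_0|_\Oc=\eta$.

Consider any plan that starts at $x_0$ and satisfies~\eqref{eq:adm}, and put $y=Ax_0+\hu_0$. Since $\Oc=\W$, the terminal constraint forces $\hu_1=-A(y+\omega_0)$. A point of $\U$ with third coordinate $0$ has first coordinate at least $-\frac12$ and second coordinate in $[-\frac12,\frac12]$. As $\hu_1\in\U$ for all $\omega_0$, we get $y_1\le0$ and $y_2=0$. Write $\hu_0=b+c$ with $b\in K\Oc$ and $c\in\Gamma$. Then $c_1\le\eta^2$ and $c_2\ge\eta$, which forces $y_3=c_3=1$.

Such a plan exists in $\Pl_2$: take $b=(-\frac12,\frac12,0)$ and $c=(\eta^2,\eta,1)$. Thus $x_0\in\C^1$, and $w_0=0$ gives $|x_1|_\Oc\ge\frac12$ for every $\eta$. ISS would require $|x_1|_\Oc\le\beta(\eta,1)$, which tends to $0$ with $\eta$.

\section{Conclusions}
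The guarantees of the robust LMPC of~\cite{RZB} rest on three facts. The properties of the stored data survive convex combinations. All shifts of a plan share one switching time. A polytope lets us choose a mixing weight that is at most proportional to a distance. Under Assumptions~\ref{a1}--\ref{a3}, these facts give recursive feasibility and the performance bound. They also give ISS when the optimal cost is continuous at the target. That continuity holds under Assumption~\ref{a4}, while for general compact convex constraints ISS can fail.

\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{p1}}
\begin{IEEEproof}
Conditions (a)--(c) define a convex set of triples, and by~\eqref{eq:mono} this set grows with $j$. It therefore suffices to check each triple of $\D^j$ at the iteration in which it is stored. For $j=0$, use Assumptions~\ref{a2} and~\ref{a3}(ii).

Let $j\ge1$ and $(x,u,q)=(\hx_k(\sigma),\hu_k(\sigma),q_k(\sigma))$. Condition~(a) is part of~\eqref{eq:adm}. For every $\tau\in\Wv^{k+1}$,
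\[
\hx_{k+1}(\tau)\in\CS^j\quad\text{and}\quad Q^j(\hx_{k+1}(\tau))\le q_{k+1}(\tau).
\]
Indeed, the corresponding triple is stored if $k+1<N$, and \eqref{eq:adm} and~\eqref{eq:mono} apply if $k+1=N$. These states include $Ax+Bu+v$ for all $v\in\Wv$, which gives~(b). Jensen's inequality for $Q^j$, with the minimizing weights in~\eqref{eq:q}, gives~(c).
\end{IEEEproof}

\subsection*{B. Proof of Proposition~\ref{p2}}
\begin{IEEEproof}
Let $p$ be the plan returned at $x$, with shifts as in~\eqref{eq:shift}. Applying~\eqref{eq:clf} at $\hx_N(0)$ gives
\[
J(p^0)\le J(p)-h(x,u)=V(x)-h(x,u).
\]
By Lemma~\ref{lem} for $\{0\}\subseteq\W$, we can write $w=\theta v$ with $v\in\W$ and $0\le\theta\le\min\{1,c_\W\|w\|\}$, where $c_\W$ depends only on $\W$. The plan $(1-\theta)p^0+\theta p^v$ starts at $Ax+Bu+w$ and lies in the convex set~\eqref{eq:shift}. By~\eqref{eq:M}, its cost is at most
\[
(1-\theta)J(p^0)+\theta M\le J(p^0)+c_\W M\|w\| .
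\]
Any positive $L\ge c_\W M$ works.
\end{IEEEproof}

\subsection*{C. Proof of Proposition~\ref{p3}}
\begin{IEEEproof}
Let $\Pi$ be obtained from $\X\times\U$ by replacing each factor that is not a polytope with a box containing it. By Assumption~\ref{a4} and compactness, there is $\varepsilon\in(0,1]$ such that
\begin{equation}\label{eq:eps}
(1-\theta)\Z^0+\theta\,\Pi\subseteq\X\times\U\quad\text{for }0\le\theta\le\varepsilon .
\end{equation}
If $\X$ and $\U$ are polytopes, we can take $\varepsilon=1$.

Fix $m$, and define $\Pl'_m\supseteq\Pl_m$ by replacing $\X\times\U$ with $\Pi$ in~\eqref{eq:adm}. On $\Pl'_m$ we have $J\le M':=N\max_\Pi h+\max_{\CS}Q$. The starting states of $\Pl'_m$ form a polytope $P\supseteq\Oc$. To see this, note that $y\in P$ exactly when there are affine inputs $\hu_0,\dots,\hu_{m-1}$ that, from $\hx_0=y$, give $(\hx_k,\hu_k)\in\Pi$ for $k<m$ and $\hx_m\in\CS$; the remaining inputs can be taken from $\kappa$. These conditions need only be imposed at $\omega\in\Wv^N$. There they are finitely many linear inequalities in $y$ and the input coefficients. So $P$ is a bounded projection of a polyhedron.

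Let $x$ be the starting state of a plan in $\Pl_m$. By Lemma~\ref{lem} for $\Oc\subseteq P$, we have $x=(1-\theta)o+\theta y$ with $o\in\Oc$, $y\in P$ and $0\le\theta\le c_m|x|_\Oc$. Let $p'\in\Pl'_m$ start at $y$. If $\theta\le\varepsilon$, then $(1-\theta)p_o+\theta p'$ starts at $x$, lies in $\Pl_m$ by~\eqref{eq:eps}, and costs at most $\theta M'$. If $\theta>\varepsilon$, then $V(x)\le M'\le\theta M'/\varepsilon$. In both cases $V(x)\le(c_mM'/\varepsilon)|x|_\Oc$. Taking the largest constant over $m\in\{0,\dots,N\}$ finishes the proof.
\end{IEEEproof}

\end{document}
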